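\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Independent Chip Model Overstates Upsets\\ in the Gambler's Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Independent Chip Model (ICM) with the gambler's ruin,
in which random pairs of players make fair one-chip bets. For any
number of players and any stacks, the two finishing orders can be
coupled so that whenever a smaller stack outlasts a larger one in the
gambler's ruin, it also does so under the ICM. For any nonincreasing
prizes, the combined expected winnings of the $r$ largest stacks lie
between their ICM value and their chip chop value. We also give a
formula for expected winnings in the gambler's ruin whose total error,
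as a fraction of the prize pool, tends to zero with the chip leader's
share of the chips.
\end{abstract}

\section{Introduction}

A poker tournament pays its players according to the order in which
they run out of chips. The usual way to put a cash value on a stack is
the Independent Chip Model. Gilbert \cite{gil} proved that under this
model, unless all places below first pay the same, a fair bet between
two players hurts both and helps everyone else. The ICM, however, is
defined by a formula for the finishing order, with no reference to the
hands that are played. One would like to know how its conclusions
relate to a tournament in which chips actually move.

We answer this for the standard model of such a tournament, the
gambler's ruin with fair one-chip bets. The errors of the ICM turn out
to have a definite direction. Call it an upset when a player outlasts
one who started with more chips. Our main result,
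Theorem~\ref{main}, is that the two finishing orders can be drawn
together so that \emph{every upset in the gambler's ruin is also an
upset under the ICM}. This holds for every number of players and every
choice of stacks. It follows that the ICM never overvalues the chip
leader and never undervalues the shortest stack.
Theorem~\ref{prizes} shows that dividing the contested money in
proportion to chips errs in the opposite direction.

We then find the size of the error when there are many players.
Theorem~\ref{field} gives a formula for the gambler's ruin with an
error bound that does not depend on the number of players or of chips.
In the limit of many deep stacks, the ICM can misjudge the probability
of finishing in the money by an amount arbitrarily close to 1. Risk
aversion holds in that limit, although it can fail with three players.

\section{Modeling the Movement of Chips}

Let $n$ players hold positive integer stacks $x=(x_1,\ldots,x_n)$ with
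total $T$, and set $p_i=x_i/T$. In each hand of the \emph{gambler's
ruin}, two surviving players are chosen uniformly at random, and a fair
coin decides which of them pays the other one chip. A player with no
chips is eliminated. More generally, given a positive symmetric
function $a$, we may choose the pair $\{i,j\}$ with probability
proportional to $a(x_i,x_j)$, evaluated at the current stacks. We call
this the \emph{$a$-tournament}. The gambler's ruin is the case $a=1$.

Player $i$ wins with probability $p_i$, but the other places are much
harder. Hajek \cite{haj} and Ferguson \cite{fer} treated the Brownian
limit for three players by conformal mapping, and Swan and Bruss
\cite{sb} gave a matrix method for the discrete problem. The work
closest to ours is that of Diaconis and Ethier \cite{de}. They computed
finishing probabilities for three and four players, showed that the ICM
can be wrong even in order of magnitude, and fitted a correction by
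regression. O'Connor and Saloff-Coste \cite{os} estimated the chance
that a dominant player among four is eliminated first, and Denisov and
Wachtel \cite{dw} obtained exact asymptotics as the number of chips
grows. For large fields, Sire \cite{sire} studied the distribution of
stacks in a mean-field model, in which a stack moves as a single
absorbed random walk. The same idea underlies our
Theorem~\ref{field}.

There is also evidence from real tournaments. Scott, Sher, and Paz
\cite{ssp} found that large stacks do better than the ICM predicts. Kim
\cite{kim} confirmed this on a much larger data set, and found in
addition that short stacks do worse. We know of no earlier theorem
giving the direction of the ICM's error in the gambler's ruin for
general stacks.

\section{The ICM as a Shuffle}

A \emph{finishing order} lists the players from first place to last.
The ICM fills the places from the top, choosing among the unplaced
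players with probability proportional to their stacks. Elsewhere this
is called the Plackett--Luce model or successive sampling. Its
probabilities can now be computed for thousands of players \cite{ina}.

We will use a well-known equivalent description. Shuffle all $T$ chips
and read off their owners. This gives a uniformly random word
$\omega=\omega_1\cdots\omega_T$ in which the letter $i$ occurs $x_i$
times. Listing the players in order of first appearance gives an ICM
finishing order.

For the choice $a(y,z)=yz$, the $a$-tournament is the Moran model of
population genetics. The ICM formula is known in that subject as the
law of the order in which alleles are lost; see \cite{lit} and
\cite{bbm} for the diffusion limit. This known case will be the
dividing line in our main theorem.

\section{Upsets Under the ICM}

Call $x$ \emph{sorted} if $x_1\ge\cdots\ge x_n$. Players with equal
stacks may be numbered in any way. An \emph{upset} of a finishing order
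$\pi$ is a pair $i<j$ with $j$ ahead of $i$, and $U(\pi)$ is the set of
upsets. Inclusion of these sets is the weak order on permutations. A
real function $\phi$ of the finishing order is \emph{monotone} if
$$U(\pi)\subseteq U(\pi')\quad\text{implies}\quad\phi(\pi)\ge\phi(\pi').$$
It is enough to check this when $\pi$ and $\pi'$ differ by exchanging
two consecutive finishers. Indeed, if $U(\pi)\subsetneq U(\pi')$, some
two consecutive finishers in $\pi'$ appear in the opposite order in
$\pi$, and exchanging them removes one element of
$U(\pi')\setminus U(\pi)$.

Let $G(x,\phi)$ and $I(x,\phi)$ be the expected values of $\phi$ in the
$a$-tournament and under the ICM. When exactly one stack is zero, we
define both by placing its owner last. For positive $x$, put
$$LF(x)=\sum_{i\ne j}a(x_i,x_j)\bigl[F(x+e_i-e_j)-F(x)\bigr],$$
where $e_i$ is the $i$th unit vector. The operator $L$ always acts on
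the stack variable. Conditioning on the first hand gives
$LG(x,\phi)=0$.

Two lemmas drive the comparison. The first gives the average effect of
one hand on the ICM's prediction.

\begin{lem}\label{drift}
Let $x$ be positive and sorted, and let $\phi$ be monotone. If
$a(y,z)/y$ is nonincreasing in $y$ for every $z$, then
$LI(x,\phi)\ge0$. If it is nondecreasing, then $LI(x,\phi)\le0$.
\end{lem}

\begin{proof}[Proof of Lemma]
Set $b(i,j)=a(x_i,x_j)/(x_ix_j)$. Write $\phi(\omega)$ for the value of
$\phi$ on the order of first appearances in $\omega$, and
$\omega^{(v)}$ for the word obtained by moving the $v$th letter to the
end. We first show that
\begin{equation}\label{move}
LI(x,\phi)=2\sum_{1\le u<v\le T}
E\Bigl[b(\omega_u,\omega_v)\bigl(\phi(\omega^{(v)})-\phi(\omega)\bigr)\Bigr].
\end{equation}
Divide the weight $a(x_i,x_j)$ equally among the $x_ix_j$ pairs
consisting of a chip of $i$ and a chip of $j$. Each pair receives
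weight $b(i,j)$, and the two outcomes of the bet are obtained by giving
both chips to $i$ or both to $j$. Condition on the positions of all the
other chips, leaving positions $u<v$ for these two. Let $\phi_{ij}$ be
the value of $\phi$ when $i$ owns position $u$ and $j$ owns position
$v$, and define $\phi_{ji},\phi_{ii},\phi_{jj}$ similarly. The
conditional contribution of the pair to $LI$ is
$$b(i,j)\bigl[(\phi_{ii}-\phi_{ij})+(\phi_{jj}-\phi_{ji})\bigr].$$
Giving the chip in position $v$ to the owner of an earlier chip has the
same effect on the finishing order as moving it to the end. This is so
even when it is its owner's only chip. The arrangements $ij$ and $ji$
each have conditional probability $1/2$, and the terms of (\ref{move})
with $\omega_u=\omega_v$ vanish. This proves (\ref{move}).

Now fix $v$ and condition on $\omega_1,\ldots,\omega_{v-1}$. Let $R$ be
the set of players who have not yet appeared, and let
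$$w(j)=\sum_{u<v}b(\omega_u,j),\qquad 1\le j\le n.$$
Under the first hypothesis on $a$, the function $w$ is nondecreasing in
$j$. Under the second, it is nonincreasing.

Moving $\omega_v$ changes nothing unless $\omega_v\in R$, so we
condition on this event as well. The letters belonging to $R$ then form
a uniformly random word $\eta=\eta_1\cdots\eta_\ell$ with the
prescribed multiplicities, and $\eta_1=\omega_v$. There is a function
$\psi$ such that $\phi(\omega)=\psi(\eta)$ and
$\phi(\omega^{(v)})=\psi(\eta_2\cdots\eta_\ell\eta_1)$. The rotated
word is again uniform. Hence the conditional expectation of the sum
over $u$ in (\ref{move}) is
\begin{multline}\label{layer}
E\bigl[(w(\eta_\ell)-w(\eta_1))\psi(\eta)\bigr]\\
=\sum_{q=1}^{n-1}\bigl(w(q+1)-w(q)\bigr)\,
E\bigl[(\mathbf 1_{\{\eta_1\le q\}}-\mathbf 1_{\{\eta_\ell\le q\}})\psi(\eta)\bigr].
\end{multline}

It remains to show that each expectation on the right is nonnegative.
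Call players $1,\ldots,q$ rich and the others poor. A word is
determined by its subword of rich letters, its subword of poor letters,
and the pattern recording which positions are rich. Given a word ending
in a rich letter, keep both subwords and move the last symbol of the
\emph{pattern} to the front. This is a bijection from the words ending
in a rich letter to the words beginning with one.

The bijection preserves the finishing order among the rich and among
the poor. Each poor letter acquires exactly one more rich letter in
front of it, so a rich player who was ahead of a poor player stays
ahead. Thus no upset is created, and $\psi$ does not decrease.
\end{proof}

Lemma~\ref{drift} applies only while the stacks stay sorted, and in a
tournament players overtake one another. The second lemma removes this
difficulty by minimizing over the stacks and the test function at the
same time.

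Here a \emph{test function} is a real function on finishing orders or,
in a second application, on players. A permutation $\sigma$ of the
players acts on stacks, orders, and test functions by renaming $i$ as
$\sigma(i)$. Given a partition of $\{1,\ldots,n\}$ into intervals,
called blocks, the \emph{block average} of $\phi$ is the average of
$\sigma\phi$ over all $\sigma$ preserving each block.

\begin{lem}\label{minimum}
Fix $T\ge n\ge2$. Let $\mathcal M$ be a compact set of test functions
closed under all block averages. Let $D(x,\phi)$ be defined for stacks
of total $T$ with at most one zero, be linear in $\phi$, and satisfy
$D(\sigma x,\sigma\phi)=D(x,\phi)$. Suppose that for every
$\phi\in\mathcal M$ and every sorted $x$,
\begin{enumerate}
\item[(i)] $LD(x,\phi)\le0$ if $x_n>0$;
\item[(ii)] $D(x,\phi)\ge0$ if $x_n=0$.
\end{enumerate}
Then $D(x,\phi)\ge0$ for every such $\phi$ and $x$. The inequality is
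strict wherever (i) is strict.
\end{lem}

\begin{proof}[Proof of Lemma]
Let $\mu$ be the minimum of $D(x,\phi)$ over sorted $x$ and
$\phi\in\mathcal M$. Suppose it is attained at $(x,\phi)$ with $x_n>0$.
Take as blocks the groups of players with equal stacks, and replace
$\phi$ by its block average. This changes neither $D(x,\phi)$ nor
$LD(x,\phi)$.

We claim that $D(x+e_i-e_j,\phi)\ge\mu$ for all $i\ne j$. Both $x$ and
$\phi$ are invariant under permutations within blocks, so we may assume
that $i$ is the first member of its block and $j$ is the last member of
its block. Then $x+e_i-e_j$ is sorted, and the claim is immediate,
unless $i=j+1$ and $x_j=x_i+1$. In that case $x+e_i-e_j=\sigma x$,
where $\sigma$ exchanges $j$ and $j+1$. Since $(\phi+\sigma\phi)/2$ is
a block average,
$$D(\sigma x,\phi)=D(x,\sigma\phi)
=2D\Bigl(x,\frac{\phi+\sigma\phi}2\Bigr)-D(x,\phi)\ge2\mu-\mu=\mu.$$

Every term of $LD(x,\phi)$ is therefore nonnegative, and by (i) every
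term is zero. In particular, the minimum is also attained at the sorted
vector $x+e_1-e_n$. Repeating the argument until the last stack is
zero, we get $\mu\ge0$ from (ii). Finally, if $D(x,\phi)=0$ and
$x_n>0$, then $(x,\phi)$ attains the minimum, and we have just seen
that $LD(x,\phi)=0$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $x_1\ge\cdots\ge x_n$ be positive integers. There is a joint
distribution of finishing orders $\pi$ and $\pi'$, with $\pi$
distributed as in the gambler's ruin and $\pi'$ as under the ICM, such
that
$$U(\pi)\subseteq U(\pi')\quad\text{with probability }1.$$
The same holds for every $a$-tournament in which $a(y,z)/y$ is
nonincreasing in $y$ for each $z$. If $a(y,z)/y$ is nondecreasing
instead, it holds with the inclusion reversed.
\end{thm}

\begin{proof}
Let $\mathcal M$ be the compact set of monotone functions with values
in $[0,1]$. We check that it is closed under block averages. Suppose
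$i<j$, the order $\rho$ has $i$ immediately ahead of $j$, and $\rho'$
is obtained by exchanging them. If $i$ and $j$ lie in the same block,
the block average takes the same value at $\rho$ and $\rho'$.
Otherwise, every $\sigma$ preserving the blocks has
$\sigma(i)<\sigma(j)$, so $\phi(\sigma\rho)\ge\phi(\sigma\rho')$, and
we may average this inequality.

Suppose $a(y,z)/y$ is nonincreasing. We show by induction on $n$ that
$G(x,\phi)\ge I(x,\phi)$ for sorted $x$ and $\phi\in\mathcal M$. The
case $n=1$ is trivial. For $n\ge2$, apply Lemma~\ref{minimum} to
$D=G-I$. Condition (i) follows from $LG=0$ and Lemma~\ref{drift}. If
$x_n=0$, both models place player $n$ last. The restriction of $\phi$
to such orders is a monotone function for $n-1$ players, so (ii) is the
inductive hypothesis. When $a(y,z)/y$ is nondecreasing, use $D=I-G$.

Strassen's theorem \cite{str} says that if one law on a finite
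partially ordered set gives every increasing function at least as large
an expectation as another, then the two can be coupled so that the
first sample is always at least the second. Applying it to finishing
orders, ordered by reverse inclusion of their upsets, completes the
proof.
\end{proof}

For example, if $a(y,z)=(yz)^\gamma$, then the ICM has at least the
upsets of the tournament when $\gamma\le1$ and at most those upsets
when $\gamma\ge1$. The following consequences are read off directly
from the coupling.

\begin{cor}\label{pairs}
In the gambler's ruin, a player with $y$ chips outlasts a given player
with $z\le y$ chips with probability at least $y/(y+z)$, whatever the
other stacks are. For every $k$, the chip leader is at least as likely
to finish in the top $k$ as the ICM predicts, and the shortest stack is
at most as likely.
\end{cor}

Some restriction on the size of bets is necessary. Suppose that each
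hand were played for the whole of the smaller stack. Starting from
$(z,z,1)$, the short stack would then finish in the top two with
probability at least $1/3$, while the ICM probability tends to 0 as
$z\to\infty$.

We turn to money. Let the prizes be $m_1\ge\cdots\ge m_n\ge0$, with
total $M>0$, and put $m_{n+1}=0$. From now on we consider only the
gambler's ruin. Let $g_i^k$ be the probability that player $i$ finishes
in the top $k$. Following \cite{gil}, we split the prizes into layers,
so that the expected winnings of player $i$ are
\begin{equation}\label{layers}
V_i=\sum_{k=1}^n(m_k-m_{k+1})\,g_i^k.
\end{equation}
Let $V_i^{\rm ICM}$ be the corresponding ICM value. The other common
way to settle a tournament is the \emph{chip chop}, which gives
everyone the last prize and divides the rest in proportion to chips:
$$V_i^{\rm chop}=m_n+(M-nm_n)p_i.$$

\begin{thm}\label{prizes}
For positive sorted stacks, $g_1^k\ge\cdots\ge g_n^k$ for every $k$,
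and
$$\sum_{i=1}^rV_i^{\rm ICM}\;\le\;\sum_{i=1}^rV_i\;\le\;\sum_{i=1}^rV_i^{\rm chop}
\qquad(1\le r<n).$$
The first inequality is strict if $x_1>x_n$ and $m_2>m_n$.
\end{thm}

The inequality between the two outer sums is known in the theory of
successive sampling; see \cite{yu}. What is new is that the gambler's
ruin lies between them.

\begin{proof}
Fix $i$, $j$, and $k$. Consider $F=g_i^k-g_j^k$ on the stack vectors of
total $T$, sorted or not, with at least $k$ survivors and $x_i\ge x_j$.
It is zero when $x_i=x_j$ and nonnegative when exactly $k$ players
survive. Suppose it has a negative minimum at $x$. One hand leads
either to another vector in this set, or to $x$ with stacks $i$ and $j$
exchanged, where the value is $-F(x)>0$. Since $F(x)$ is the average of
the values after one hand, all of those values equal $F(x)$. Letting
$i$ win hands until $k$ players remain gives a contradiction. This
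proves the first assertion.

By (\ref{layers}), the remaining inequalities may be proved one layer
at a time. Let $\phi$ count the players among $1,\ldots,r$ who finish
in the top $k$. This function is monotone, so Theorem~\ref{main} gives
the lower bound.

For strictness, choose $k$ with $2\le k<n$ and $m_k>m_{k+1}$, and
choose $q$ with $x_q>x_{q+1}$. In the proof of Lemma~\ref{drift}, take
$v=k$ and the initial letters $2,3,\ldots,k$. Then $w(q+1)>w(q)$, and
$R$ contains the rich player $1$ and the poor player $n$. Take a word
$\eta$ that begins with $n$, ends with a rich letter, and has $1$ as
its first rich letter. The bijection replaces $n$ by $1$ in $k$th
place, which increases $\phi$. Hence (\ref{layer}) is positive and
$LI(x,\phi)>0$. Lemma~\ref{minimum}, applied to $\phi/n$, gives
$G(x,\phi)>I(x,\phi)$.

For the upper bound, let $\mathcal M$ consist of the nonincreasing
functions $f$ from $\{1,\ldots,n\}$ to $[0,1]$. This set is compact and
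closed under block averages. Put
$$D(x,f)=\sum_if(i)\,(kp_i-g_i^k).$$
With $k$ fixed, we show that $D\ge0$ for sorted $x$ by induction on
$n\ge k$. If $n=k$, then $g_i^k=1$, and this is Chebyshev's inequality
for two similarly ordered sequences. If $n>k$, then $LD=0$, and
condition (ii) of Lemma~\ref{minimum} is the inductive hypothesis.
Taking $f$ to be the indicator of $\{1,\ldots,r\}$ gives
$\sum_{i\le r}g_i^k\le k\sum_{i\le r}p_i$. Use this in (\ref{layers})
for $k<n$, and note that $\sum_{k<n}k(m_k-m_{k+1})=M-nm_n$.
\end{proof}

As an illustration, here are the values, in millions of dollars, for
the last three players in the 2019 World Series of Poker Main Event.
The prizes were 10, 6, and 4 million. The stacks and the ICM and
gambler's ruin figures, the latter found by interpolation, are from
\cite{de}.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Stack & ICM & Gambler's Ruin & Chip Chop\\
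\hline
817 & 8.388 & 8.437 & 9.078\\
301 & 6.287 & 6.293 & 5.871\\
169 & 5.325 & 5.270 & 5.051\\
\hline
\end{tabular}
\end{center}

\section{Large Fields and Risk Aversion}

We now look for a formula to replace the ICM. Let $S_t$ be the simple
symmetric random walk that starts at 0 and jumps at rate 1. By
reflection, a walk started at an integer $y\ge0$ has not reached 0 by
time $t$ with probability
$$s(y,t)=P(-y<S_t\le y).$$
For $1\le k\le n$, let $t_k\ge0$ be the unique solution of
$\sum_is(x_i,t_k)=k$. Define
$$h_i^k=s(x_i,t_k),\qquad W_i=\sum_{k=1}^n(m_k-m_{k+1})\,h_i^k.$$
We write $\|\cdot\|$ for the sum of the absolute values of the
coordinates, and $Q=\sum_ip_i^2$. Note that $Q\le\max_ip_i$.

Three elementary estimates will be needed:
\begin{equation}\label{walk}
s(y,t)\le y\,s(1,t),\qquad s(1,t)\le t^{-1/2},\qquad
1-s(y,t)\le(1-s(1,t))^y.
\end{equation}
The first holds because $P(S_t=j)$ is nonincreasing in $|j|$. For the
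second, Fourier inversion and the substitution $v=\sin(\xi/2)$ give
$$s(1,t)=\frac1\pi\int_0^\pi(1+\cos\xi)e^{-t(1-\cos\xi)}\,d\xi
\le\frac4\pi\int_0^\infty e^{-2tv^2}\,dv=\sqrt{\frac2{\pi t}}.$$
The third holds because the time to reach 0 from $y$ is a sum of $y$
independent copies of the time to reach 0 from 1.

Run the tournament in continuous time as follows. While $N\ge2$ players
survive, each pair plays at rate $1/(N-1)$. After the tournament ends,
the winner goes on betting against the house at rate 1 until ruined.
This does not affect the finishing order, and each stack $X_i(t)$ is
now exactly a rate 1 walk absorbed at 0. Let $N_t$ be the number of
players with chips at time $t$. These players are the first $N_t$
finishers.

\begin{lem}\label{variance}
We have $EN_t=\sum_is(x_i,t)$ and
$$\Var N_t\le\sum_is(x_i,t)\bigl(1-s(x_i,t)\bigr).$$
\end{lem}

\begin{proof}[Proof of Lemma]
For $0\le u\le t$, the process $Y_i(u)=s(X_i(u),t-u)$ is a bounded
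martingale of finite variation, ending at the indicator of
$X_i(t)>0$. For $i\ne j$, the processes $Y_i$ and $Y_j$ jump together
only in a hand between $i$ and $j$. Since $s$ is nondecreasing in its
first argument, the product of these jumps is at most 0. The process
$Y_iY_j-\sum\Delta Y_i\,\Delta Y_j$ is a martingale, so
$E[Y_i(t)Y_j(t)]\le Y_i(0)Y_j(0)$. Thus $N_t$ is a sum of indicators
with the stated means and nonpositive covariances.
\end{proof}

This lemma is effective when $k$ is large. For the top few places we
use Theorem~\ref{prizes} instead.

\begin{lem}\label{top}
If $1\le k\le n$ and $kQ\le1$, then
$$\|g^k/k-p\|\le8(kQ)^{1/3}\qquad\text{and}\qquad\|h^k/k-p\|\le kQ.$$
\end{lem}

\begin{proof}[Proof of Lemma]
Sort the stacks and put $\gamma=g^k/k$. Both $p$ and $\gamma$ are
nonincreasing probability vectors, which we extend by zeros. An ICM
order can be generated by drawing players independently according to
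$p$ and discarding repeats. The ICM probability that $i$ is in the top
$k$ is therefore at least $1-(1-p_i)^k\ge kp_i-k^2p_i^2/2$. The bounds
proved in Theorem~\ref{prizes} give
$$0\le\sum_{i\le r}(p_i-\gamma_i)\le kQ/2\qquad\text{for all }r.$$
Hence, for every integer $d\ge0$,
$$\gamma_i\ge\frac1{d+1}\sum_{j=i}^{i+d}\gamma_j\ge p_{i+d}-\frac{kQ}{2(d+1)}.$$
It follows that
$$\|\gamma-p\|=2\sum_{i=1}^n(p_i-\gamma_i)^+
\le2\sum_{i\le d}p_i+\frac{nkQ}{d+1}\le2\sqrt{dQ}+\frac{nkQ}{d+1}.$$
Choosing $d=\lfloor(n^2k^2Q)^{1/3}\rfloor$, we obtain
\begin{equation}\label{static}
\|g^k/k-p\|\le3(knQ^2)^{1/3}.
\end{equation}
So far we have not used $kQ\le1$.

To remove the factor $n$, we let the tournament run for a while. Put
$t=(QT)^2$, and let $\tau$ be the smaller of $t$ and the first time
that $k$ players remain. By (\ref{walk}), $EN_u\le T/\sqrt u$, so
$$EN_\tau\le k+EN_t\le k+1/Q\le2/Q.$$
Let $Q_\tau=\sum_iX_i(\tau)^2/T^2$. Each surviving stack accumulates
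variance at rate 1, so
$$EQ_\tau=Q+T^{-2}E\int_0^\tau N_u\,du\le Q+2\sqrt t/T=3Q.$$
The vector $g^k/k-p$, evaluated at the current stacks, is a bounded
martingale up to time $\tau$. Applying (\ref{static}) to the survivors
at time $\tau$, and then H\"older's inequality, gives
$$\|g^k/k-p\|\le3E\bigl[(kN_\tau Q_\tau^2)^{1/3}\bigr]
\le3(18kQ)^{1/3}\le8(kQ)^{1/3}.$$

For $h^k$, the first estimate in (\ref{walk}) gives $s(1,t_k)\ge k/T$.
The third then gives $h_i^k\ge1-e^{-kp_i}\ge kp_i-k^2p_i^2/2$. Thus
$\|h^k/k-p\|=2\sum_i(p_i-h_i^k/k)^+\le kQ$.
\end{proof}

\begin{thm}\label{field}
In the gambler's ruin with any stacks, for $1\le k\le n$,
$$\sum_{i=1}^n|g_i^k-h_i^k|\le\min\Bigl\{\sqrt{k(n-k)/n},\;4kQ^{1/5}\Bigr\}.$$
Consequently, for any prizes $m_1\ge\cdots\ge m_n\ge0$ with total
$M>0$,
$$\frac1M\sum_{i=1}^n|V_i-W_i|\le\min\Bigl\{\sqrt{m_1/M},\;4Q^{1/5}\Bigr\}.$$
\end{thm}

Thus the formula misallocates a vanishing fraction of the prize pool
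whenever the winner's share of the money or the leader's share of the
chips tends to zero. We do not claim that the exponents are best
possible.

\begin{proof}
Of the set of top $k$ finishers and the set of survivors at time $t_k$,
one contains the other. Their symmetric difference therefore has
$|N_{t_k}-k|$ members. By Lemma~\ref{variance},
$$\|g^k-h^k\|\le E|N_{t_k}-k|
\le\Bigl(\sum_ih_i^k(1-h_i^k)\Bigr)^{1/2}\le\sqrt{k(n-k)/n}.$$
In particular, $\epsilon=\|g^k-h^k\|/k$ is at most $k^{-1/2}$. Also
$\epsilon\le9(kQ)^{1/3}$, by Lemma~\ref{top} if $kQ\le1$ and trivially
otherwise. Hence
$$\epsilon\le\bigl(k^{-1/2}\bigr)^{2/5}\bigl(9(kQ)^{1/3}\bigr)^{3/5}\le4Q^{1/5}.$$
The bound for prizes follows from (\ref{layers}), since
$\sum_k(m_k-m_{k+1})k=M$ and, by the Cauchy--Schwarz inequality,
$\sum_k(m_k-m_{k+1})\sqrt k\le\sqrt{m_1M}$.
\end{proof}

For deep stacks the formula becomes an error function. The ICM half of
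the next statement is the classical approximation for successive
sampling \cite{ros}, included for comparison.

\begin{cor}\label{limit}
Consider a sequence of tournaments with $n\to\infty$ and
$k/n\to\theta\in(0,1)$. Suppose that, for a scale $B\to\infty$, the
empirical distribution of the numbers $x_i/B$ converges weakly to a
probability measure $\nu$ on $(0,\infty)$. Define $\lambda,\kappa>0$ by
$$\int\erf(\lambda z)\,d\nu(z)=\theta=\int(1-e^{-\kappa z})\,d\nu(z).$$
If a player's stack divided by $B$ tends to $y\in[0,\infty)$, then that
player's probability of finishing in the top $k$ tends to
$\erf(\lambda y)$ in the gambler's ruin and to $1-e^{-\kappa y}$ under
the ICM.
\end{cor}

\begin{proof}
Fix $\beta>0$ and let $t=B^2/(2\beta^2)$. By the central limit theorem,
$s(z,t)-\erf(\beta z/B)\to0$ uniformly in $z$. By
Lemma~\ref{variance}, $N_t/n$ converges in probability to
$\int\erf(\beta z)\,d\nu(z)$, which is strictly increasing in $\beta$.
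So, with probability tending to 1, the survivors at time $t$ are all in
the top $k$ if $\beta<\lambda$, and include the top $k$ if
$\beta>\lambda$. Let $\beta$ tend to $\lambda$ from each side.

The ICM ranks the players in increasing order of independent
exponential variables with rates $x_i$. The same argument applies to
the set of players whose variables are at most $\beta/B$.
\end{proof}

The table gives the limiting probabilities when every opponent has $B$
chips and the player has $yB$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Half of the Field Paid}
 & \multicolumn{2}{c|}{90\% of the Field Paid}\\
\hline
$y$ & ICM & Gambler's Ruin & ICM & Gambler's Ruin\\
\hline
$1/4$ & 0.159 & 0.134 & 0.438 & 0.319\\
$1/2$ & 0.293 & 0.264 & 0.684 & 0.589\\
$2$ & 0.750 & 0.823 & 0.990 & 0.999\\
\hline
\end{tabular}
\end{center}

Closer to the money, the discrepancy can be nearly total. With equal
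opponents, $e^{-\kappa}=1-\erf(\lambda)\le e^{-\lambda^2}$, so
$\lambda\le\sqrt\kappa$. Take $y=\kappa^{-3/4}$ and let $\theta\to1$.
Then $\kappa y\to\infty$ and $\lambda y\to0$. Hence for every
$\epsilon>0$ there is a tournament in which some player finishes in the
money with probability greater than $1-\epsilon$ under the ICM, and
less than $\epsilon$ in the gambler's ruin.

We end by returning to risk aversion. Gilbert's theorem that a fair
bet between two players hurts both is false for the gambler's ruin. Let
three players $A$, $C$, and $D$ hold $1$, $3$, and $z$ chips, and pay 1
to each of the top two finishers. After one random hand, the stacks of
$A$ and $C$ are equally likely to be
$$(2,2),\quad(2,3),\quad(1,4),\quad(1,2),\quad(0,4),\quad(0,3).$$
For large $z$, player $A$ has a shortest stack in each case. By
Corollary~\ref{pairs}, the expected winnings of $A$ as $z\to\infty$ are
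at most
$$\frac16\Bigl(\frac12+\frac25+\frac15+\frac13\Bigr)+o(1)=\frac{43}{180}+o(1).$$
Suppose instead that $A$ first makes a fair one-chip bet with $C$. With
probability $1/2$ they then have equal stacks, and at least one of them
must be paid. So $A$ now expects at least $1/4=45/180$, and gains by
betting when $z$ is large.

In the limit of Corollary~\ref{limit}, however, risk aversion is
restored, and it extends to bets among any fixed number of players.
Such a bet does not change $\nu$ or $\lambda$. Suppose a participant's
gain, in units of $B$, is a fixed random variable $Z\ge-y$ that takes
finitely many values, has mean 0, and is not identically 0. The error
function is strictly concave on $[0,\infty)$, so
$$E\bigl[\erf(\lambda(y+Z))\bigr]<\erf(\lambda y).$$
In all sufficiently large tournaments of the sequence, the bet lowers
that player's probability of finishing in the top $k$.

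\begin{thebibliography}{99}

\bibitem{bbm}
G.~J. Baxter, R.~A. Blythe, and A.~J. McKane,
Exact solution of the multi-allelic diffusion model,
Math.\ Biosci.\ {\bf 209} (2007), 124--170.

\bibitem{dw}
Denis Denisov and Vitali Wachtel,
Harmonic measure in a multidimensional gambler's problem,
Ann.\ Appl.\ Probab.\ {\bf 34} (2024), 4387--4407.

\bibitem{de}
Persi Diaconis and Stewart N. Ethier,
Gambler's ruin and the ICM,
Statist.\ Sci.\ {\bf 37} (2022), 289--305.

\bibitem{fer}
Tom Ferguson,
Gambler's ruin in three dimensions,
unpublished manuscript, 1995.

\bibitem{gil}
George T. Gilbert,
The Independent Chip Model and risk aversion,
arXiv:0911.3100, 2009.

\bibitem{haj}
Bruce Hajek,
Gambler's ruin: a random walk on the simplex,
in Open Problems in Communication and Computation,
T.~M. Cover and B. Gopinath (eds.), Springer, 1987.

\bibitem{ina}
Wataru Inariba,
Near-exact computation of Independent Chip Model placement
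probabilities for thousands of players,
arXiv:2610.06028, 2026.

\bibitem{kim}
Juho Kim,
Empirical validation of the Independent Chip Model,
arXiv:2506.00180, 2025.

\bibitem{lit}
R.~A. Littler,
Loss of variability at one locus in a finite population,
Math.\ Biosci.\ {\bf 25} (1975), 151--163.

\bibitem{os}
Kathryn O'Connor and Laurent Saloff-Coste,
The 4-player gambler's ruin problem,
arXiv:2209.05264, 2022.

\bibitem{ros}
Bengt Ros\'en,
Asymptotic theory for successive sampling with varying probabilities
without replacement, I and II,
Ann.\ Math.\ Statist.\ {\bf 43} (1972), 373--397 and 748--776.

\bibitem{ssp}
R.~H. Scott III, M. Sher, and M.~T. Paz,
In the money: an analysis of monetary value of chips and player
outcomes in no limit Texas hold'em poker tournaments,
J.\ Gambling Business and Economics {\bf 17:1} (2024), 75--98.

\bibitem{sire}
Cl\'ement Sire,
Universal statistical properties of poker tournaments,
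J.\ Stat.\ Mech.\ (2007), P08013.

\bibitem{str}
Volker Strassen,
The existence of probability measures with given marginals,
Ann.\ Math.\ Statist.\ {\bf 36} (1965), 423--439.

\bibitem{sb}
Yvik C. Swan and F.~Thomas Bruss,
A matrix-analytic approach to the $N$-player ruin problem,
J.\ Appl.\ Probab.\ {\bf 43} (2006), 755--766.

\bibitem{yu}
Yaming Yu,
On the inclusion probabilities in some unequal probability sampling
plans without replacement,
Bernoulli {\bf 18} (2012), 279--289.

\end{thebibliography}
\end{document}
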